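\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=25mm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{mTh}{Main Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{keyLem}{Key-Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\def\R{\mathbb{R}}
\def\sH{\mathscr{H}}
\def\sV{\mathscr{V}}
\def\cL{\mathcal{L}}
\def\cS{\mathcal{S}}
\def\cJ{\mathcal{J}}
\def\ad{\mathrm{ad}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\proj}{proj}

\begin{document}

\begin{center}
\textbf{\Large The Number of Extremal Grains in Optimally Controlled\\[0.5ex]
Kobayashi--Warren--Carter Systems with Spatially\\[0.5ex]
Uniform Mobility: Four Is the Critical Dimension}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
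\end{center}
\bigskip

\noindent
{\bf Abstract.}
We ask how many grains an optimally controlled polycrystal can have. The setting is the tracking problem of Antil, Kubota, Shirakawa and Yamazaki for the singular Kobayashi--Warren--Carter system with relaxation $\nu>0$. We assume that the mobility $\alpha_0$ depends on time only, and that the temperature constraint contains a function in $L^2(0,T;L^4(\Omega))$. We count extremal grains, that is, the components of level sets on which the orientation angle has a local maximum or minimum. In dimensions $N=2,3,4$, every optimal state has at most $Ct^{-N}$ of them at every time $t>0$. Each has positive volume and finite perimeter, and $C$ depends on the target only through its $L^2$-norm. The dimension bound is sharp. For every $N\ge5$, with zero initial data and a suitable fixed temperature, a generic target in $L^{2(N+2)/7}\subset L^2$ forces every optimal state to have extremal grains in every ball, at a residual set of times.

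\section*{Introduction}

Fix $0<T<\infty$, a dimension $N\ge2$, and a bounded domain $\Omega\subset\R^N$ with smooth boundary $\Gamma$ and outer normal $n_\Gamma$. We write $Q:=(0,T)\times\Omega$, $\Sigma:=(0,T)\times\Gamma$, and
\[
H:=L^2(\Omega),\quad V:=H^1(\Omega),\quad V_0:=H_0^1(\Omega),\quad \sH:=L^2(0,T;H).
\]
Two measurable obstacles $\kappa^0,\kappa^1:Q\to[-\infty,\infty]$ define the set
\[
K:=\{u\in\sH \mid \kappa^0\le u\le\kappa^1\text{ a.e. in }Q\},
\]
which is always assumed nonempty. For $\varepsilon\ge0$, put $f_\varepsilon(\xi):=\sqrt{\varepsilon^2+|\xi|^2}$. Our subject is the following problem of Antil, Kubota, Shirakawa and Yamazaki \cite{AKSY}.

\begin{description}
\item[\textmd{(OP)$_\varepsilon^K$}] Minimize
\[
\cJ_\varepsilon(u,v):=\frac{M_\eta}{2}|\eta-\eta_\ad|_\sH^2+\frac{M_\theta}{2}|\theta-\theta_\ad|_\sH^2+\frac{M_u}{2}|u|_\sH^2+\frac{M_v}{2}|v|_\sH^2
\]
over $[u,v]\in K\times\sH$, where $[\eta,\theta]$ is given by the state-system (S)$_\varepsilon$:
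\end{description}
\begin{equation}\label{S1}
\begin{cases}
\partial_t\eta-\Delta\eta+g(\eta)+\alpha'(\eta)f_\varepsilon(\nabla\theta)=M_uu\quad\text{in }Q,\\
\nabla\eta\cdot n_\Gamma=0\text{ on }\Sigma,\qquad\eta(0)=\eta_0;
\end{cases}
\end{equation}
\begin{equation}\label{S2}
\begin{cases}
\alpha_0\partial_t\theta-\Div\Bigl(\alpha(\eta)\dfrac{\nabla\theta}{f_\varepsilon(\nabla\theta)}+\nu^2\nabla\theta\Bigr)=M_vv\quad\text{in }Q,\\
\theta=0\text{ on }\Sigma,\qquad\theta(0)=\theta_0.
\end{cases}
\end{equation}

This is a version of the grain boundary model of Kobayashi, Warren and Carter \cite{KWC}. Here $\theta$ is the orientation angle, $\eta$ measures crystalline order, and $u$ plays the role of temperature. The case of physical interest is $\varepsilon=0$. The diffusion is then singular and produces flat pieces of $\theta$, called facets, which represent the grains \cite{KG}.

The closest earlier results fall into three groups.
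\begin{description}
\item[\textmd{$\sharp\,1$)}] Existence of optimal controls, their dependence on parameters, and first order conditions are established in \cite{AKSY1} for $N=1$ and in \cite{AKSY} for $N\in\{2,3,4\}$. At $\varepsilon=0$ the conditions contain an unidentified distribution. The shape of optimal states is not studied there.
\item[\textmd{$\sharp\,2$)}] Facets of one-dimensional singular diffusion equations without control are analyzed in \cite{KMR,Lasica,Mucha}. The use of isoperimetric inequalities to estimate flat regions goes back to the theory of visco-plastic flow \cite{MM}.
\item[\textmd{$\sharp\,3$)}] The cost $|v|_\sH^2$ is an action functional of a convex gradient flow, of the type considered by Ambrosio, Baradat and Brenier \cite{ABB}. They point out that little is known about the regularity of minimizers. The Du Bois-Reymond relation controls only the difference between the squared speed and the squared slope.
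\end{description}
We consider a question that does not seem to have been raised.
\begin{description}
\item[\textmd{$\sharp\,4$)}] The target $\theta_\ad$ is an arbitrary element of $\sH$ and may oscillate on all scales. Can an optimal state imitate it by forming infinitely many grains?
\end{description}
We count the grains on which $\theta(t)$ has a local extremum (Definition \ref{defGrain}). The equation alone puts no bound on their number, since arbitrarily small controls can create infinitely many (Remark \ref{remNonopt}). For optimal controls, the answer depends on the dimension.

Throughout, $\nu>0$, the mobility $\alpha_0$ depends only on $t$, and $K$ contains an element of $L^2(0,T;L^4(\Omega))$. The last condition covers all bounded constraints, as well as $K=\sH$. The results are as follows.
\begin{description}
\item[Main Theorem \ref{MT1} (Regularity of optimal states).] For $N\le4$, the norms of $M_vv(t)$ and $t\,\partial_t\theta(t)$ in $L^4(\Omega)$ are essentially bounded in time, uniformly over all optimal controls and all $\varepsilon\in[0,1]$.
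\item[Main Theorem \ref{MT2} (Finitely many extremal grains).] For $N\le4$ and $\varepsilon=0$, every optimal state has at most $Ct^{-N}$ extremal grains at each $t\in(0,T]$. Their total perimeter is at most $Ct^{-1}$.
\item[Main Theorem \ref{MT3} (Sharpness of the dimension).] For $N\ge5$ and $\varepsilon=0$, take $\alpha_0\equiv1$, zero initial data, positive weights and a suitable one-point constraint. Then, for a generic target in $L^{2(N+2)/7}(Q)$, every optimal state has extremal grains in every ball, at a residual set of times.
\end{description}
Thus the condition $N\le4$, which enters \cite{AKSY} through the embedding $V\subset L^4(\Omega)$, marks a real change in the behavior of optimal states.

A heuristic scaling predicts the threshold. The two diffusions in \eqref{S2} balance on a bump of width $r$, height $r$ and duration $r^2$. A target that induces such a bump has amplitude $r^{-3}$, and hence $\sH$-norm of order $r^{(N-4)/2}$.

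The main difficulty for $N\le4$ is that the linearized diffusion has no upper ellipticity bound as $\varepsilon\downarrow0$. The adjoint equation therefore gives no uniform estimate of $\partial_tv$ in $L^2(0,T;V_0^*)$, which is what a direct differentiation of \eqref{S2} would need. We show that $\partial_tv$ cancels from the equation for
\[
\partial_t\theta-\frac{M_v}{2\alpha_0}\,v .
\]
This combination is suggested by the classical time reversal symmetry of gradient flow actions \cite{FW,ABB}. To reach every optimal control at $\varepsilon=0$, we use a form of Barbu's adapted penalization \cite{Barbu} in which only the state is penalized. Main Theorem \ref{MT3} follows from a blow-up argument and Baire's theorem.

Sections 1 and 2 contain notation and auxiliary results. The Main Theorems are stated in Section 3 and proved in Sections 4, 5 and 6.

\section{Preliminaries}

\noindent\underline{\textbf{\textit{Basic notations.}}}
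The norms of $L^r(\Omega)$ and $L^s(0,T;L^r(\Omega))$ are written $|\cdot|_r$ and $|\cdot|_{s,r}$, also for vector fields. The conjugate exponent of $r$ is $r'$. We set
\[
\sV:=L^2(0,T;V),\qquad\sV_0:=L^2(0,T;V_0),
\]
\[
\mathscr W:=W^{1,2}(0,T;V^*)\cap\sV,\qquad\mathscr W_0:=W^{1,2}(0,T;V_0^*)\cap\sV_0 .
\]
The last two spaces embed in $C([0,T];H)$. The symbols $\vee$ and $\wedge$ denote maximum and minimum, and $T_ns:=(-n)\vee(n\wedge s)$. The projection onto $K$ is $\proj_K(u)=\kappa^0\vee(\kappa^1\wedge u)$.

For $E\subset\R^N$, the volume is $|E|$, and $\Per(E)$ is the total variation in $\R^N$ of the characteristic function $\chi_E$. We denote by $c_N>0$ the constant in the Sobolev inequality
\begin{equation}\label{Sob}
c_N|\varphi|_{N/(N-1)}\le|\nabla\varphi|_1,\qquad\varphi\in V_0.
\end{equation}

\noindent\underline{\textbf{\textit{Solutions.}}}
As in \cite{AKSY}, a solution to (S)$_\varepsilon$ is a pair
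\[
\eta\in W^{1,2}(0,T;H)\cap L^\infty(0,T;V)\cap L^2(0,T;H^2(\Omega)),\quad
\theta\in W^{1,2}(0,T;H)\cap L^\infty(0,T;V_0)
\]
such that \eqref{S1} holds, $\theta(0)=\theta_0$, and, for a.e. $t$ and all $\psi\in V_0$,
\begin{multline}\label{VI}
\nu^2\int_\Omega\nabla\theta\cdot\nabla(\theta-\psi)\,dx+\int_\Omega\alpha(\eta)\bigl(f_\varepsilon(\nabla\theta)-f_\varepsilon(\nabla\psi)\bigr)dx\\
\le(M_vv-\alpha_0\partial_t\theta,\theta-\psi)_H .
\end{multline}
An \emph{optimal control} is a global minimizer in (OP)$_\varepsilon^K$. The corresponding solution is an \emph{optimal state}.
\medskip

\noindent\underline{\textbf{\textit{Extremal grains.}}}
\begin{defn}\label{defGrain}
Let $\vartheta\in C(\overline\Omega)$. A \emph{peak} of $\vartheta$ is a connected component $E$ of a level set $\{x\in\overline\Omega\mid\vartheta(x)=\lambda\}$ such that $E\subset\Omega$ and $\vartheta\le\lambda$ in a neighborhood of $E$. An \emph{extremal grain} of $\vartheta$ is a peak of $\vartheta$ or of $-\vartheta$. The family of all extremal grains is denoted by $\mathscr E(\vartheta)$.
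\end{defn}
Extremal grains are compact and pairwise disjoint. No size is required of them: for instance, a strict local maximum point in $\Omega$ is a peak.

\begin{rem}
We shall use two topological facts.
\begin{description}
\item[(Fact 1)] If $U\subset\Omega$ is open and $\lambda:=\max_{\overline U}\vartheta>\max_{\partial U}\vartheta$, then $U$ contains a peak. Indeed, a component of $\{\vartheta=\lambda\}$ that meets $U$ avoids $\partial U$, and so lies in $U$.
\item[(Fact 2)] Let $E\subset\Omega$ be a component of $Z:=\{\vartheta=\lambda\}$, and let $O\subset\Omega$ be an open neighborhood of $E$. Then some open set $U$ satisfies $E\subset U$, $\overline U\subset O$ and $\partial U\cap Z=\emptyset$. Indeed, components and quasi-components of a compact metric space coincide. Hence $E\subset Z'\subset O$ for some relatively open and closed subset $Z'$ of $Z$. Take for $U$ a small metric neighborhood of $Z'$.
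\end{description}
\end{rem}

\section{Auxiliary results}

\subsection{Linear estimates}

We first recall classical results on smooth bounded domains.

\begin{prop}\label{propLin}
The following hold, with constants depending only on $\Omega$, $T$, $\nu$ and the exponents.
\begin{description}
\item[\textmd{(a)}] {\rm(cf. \cite{Simader})} Let $2\le r<\infty$. If $\vartheta\in V_0$ and $\Delta\vartheta\in W^{-1,r}(\Omega)$, then $\vartheta\in W_0^{1,r}(\Omega)$ and $|\nabla\vartheta|_r\le C|\Delta\vartheta|_{W^{-1,r}(\Omega)}$.
\item[\textmd{(b)}] {\rm(cf. \cite{DHP})} The solution of $\partial_t\zeta-\Delta\zeta=F$ with zero initial and Neumann data satisfies
\[
|\partial_t\zeta|_{2,4}+\sup_{t\in[0,T]}|\zeta(t)|_5\le C|F|_{2,4}.
\]
\item[\textmd{(c)}] {\rm(cf. \cite[Chapter IV, \S16]{LSU})} The Dirichlet heat semigroup $\mathcal U(\tau):=e^{\tau\nu^2\Delta}$ satisfies, for $0<\tau\le T$ and $1\le r\le\infty$,
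\[
|\mathcal U(\tau)\varphi|_\infty\le C\tau^{-N/(2r)}|\varphi|_r,\qquad|\mathcal U(\tau)\Div\sigma|_\infty\le C\tau^{-1/2}|\sigma|_\infty,
\]
\[
\tau^{1/2}|\nabla\mathcal U(\tau)\varphi|_\infty+\tau|\partial_\tau\mathcal U(\tau)\varphi|_\infty\le C|\varphi|_\infty .
\]
\end{description}
In {\rm(b)} we assume $N\le4$.
\end{prop}
The first bound in (b) is maximal regularity. The second follows from Duhamel's formula, since the Neumann semigroup maps $L^4(\Omega)$ to $L^5(\Omega)$ with norm at most $C\tau^{-N/40}$. Item (c) follows from the symmetry of the heat kernel and the Gaussian bounds for it and its derivatives.

The next estimate is of Moser type. It is essential for us that its constant involves no upper bound on the coefficients.

\begin{keyLem}\label{KL1}
Let $N\le4$, and let $A\in[L^\infty(Q)]^{N\times N}$ satisfy $A\xi\cdot\xi\ge\lambda_0|\xi|^2$ with $\lambda_0>0$. Suppose that $F\in\sH$, $\mathbf G\in L^2(0,T;[L^4(\Omega)]^N)$, and that $Y\in\mathscr W_0$ solves
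\[
\partial_tY-\Div(A\nabla Y)=F+\Div\mathbf G,\qquad Y(0)=0.
\]
Then $|Y|_{\infty,4}+|Y|_{\sV_0}\le C(|F|_\sH+|\mathbf G|_{2,4})$, where $C$ depends only on $\lambda_0$ and $\Omega$.
\end{keyLem}
\begin{proof}
The bound in $\sV_0$ follows by testing with $Y$. For the other bound, let $b(s):=s(T_ns)^2$, $\hat b(s):=\int_0^sb$, and $W:=|Y||T_nY|$. The function $b$ is Lipschitz, and
\[
W^2\le4\hat b(Y),\quad|b(Y)|\le W^{3/2},\quad0\le b'(Y)\le3W,\quad|\nabla W|^2\le4b'(Y)|\nabla Y|^2 .
\]
Put $D(t):=\int_\Omega b'(Y)|\nabla Y|^2dx$. Interpolation and the embedding $V_0\subset L^4(\Omega)$ give
\[
|W|_3^{3/2}\le|W|_2^{1/2}|W|_4\le C|W|_2^{1/2}D^{1/2}.
\]
Testing the equation with $b(Y)$, we obtain
\begin{align*}
\frac{d}{dt}\int_\Omega\hat b(Y)\,dx+\lambda_0D
&\le|F|_2|W|_3^{3/2}+\bigl(3|\mathbf G|_4^2|W|_2\bigr)^{1/2}D^{1/2}\\
&\le\lambda_0D+C\bigl(|F|_2^2+|\mathbf G|_4^2\bigr)|W|_2 .
\end{align*}
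Hence $|W|_{\infty,2}^2\le C(|F|_\sH^2+|\mathbf G|_{2,4}^2)|W|_{\infty,2}$. The last factor is finite because $W\le n|Y|$, so it can be cancelled. Since $W\uparrow Y^2$ as $n\to\infty$, the estimate follows.
\end{proof}

\subsection{The force carried by an extremal grain}

We localize the isoperimetric argument mentioned in $\sharp\,2$) to a single grain.

\begin{keyLem}\label{KL2}
Let $a\in H$ with $a\ge\delta_*>0$, let $w\in L^N(\Omega)$, and let $\vartheta\in V_0\cap C(\overline\Omega)$ satisfy
\begin{equation}\label{EVI}
\nu^2\int_\Omega\nabla\vartheta\cdot\nabla(\vartheta-\psi)\,dx+\int_\Omega a\bigl(|\nabla\vartheta|-|\nabla\psi|\bigr)dx\le(w,\vartheta-\psi)_H
\end{equation}
for all $\psi\in V_0$. Then every $E\in\mathscr E(\vartheta)$ satisfies
\begin{equation}\label{quantum}
\int_E|w|^Ndx\ge(c_N\delta_*)^N\qquad\text{and}\qquad\delta_*\Per(E)\le\int_E|w|\,dx .
\end{equation}
\end{keyLem}
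\begin{proof}
The pair $[-\vartheta,-w]$ also satisfies \eqref{EVI}, so we may suppose that $E$ is a peak, at level $\lambda$. Let $O_j$ be the open $1/j$-neighborhood of $E$, with $j$ so large that $\overline{O_j}\subset\Omega$ and $\vartheta\le\lambda$ on $O_j$. Choose $U_j\subset O_j$ by (Fact 2), and choose $\lambda_j$ with $\max_{\partial U_j}\vartheta<\lambda_j<\lambda$. The function
\[
\varphi_j:=\frac{(\vartheta-\lambda_j)\vee0}{\lambda-\lambda_j}\,\chi_{U_j}
\]
has compact support in $U_j$ and belongs to $V_0$. It is continuous and satisfies $\chi_E\le\varphi_j\le\chi_{O_j}$. In particular, $|\nabla\varphi_j|_1>0$.

Take $\psi:=\vartheta-(\lambda-\lambda_j)\varphi_j$ in \eqref{EVI}. Its gradient vanishes a.e. on $\{\varphi_j>0\}$ and equals $\nabla\vartheta$ a.e. elsewhere. The first term of \eqref{EVI} is therefore nonnegative, and \eqref{Sob} gives
\[
\delta_*|\nabla\varphi_j|_1\le\int_\Omega w\varphi_j\,dx\le c_N^{-1}|w|_{L^N(O_j)}|\nabla\varphi_j|_1 .
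\]
Thus $|w|_{L^N(O_j)}\ge c_N\delta_*$. Since $O_j\downarrow E$, the first inequality in \eqref{quantum} follows. Moreover, $\varphi_j\to\chi_E$ boundedly and pointwise. The second inequality follows from the left inequality above and the lower semicontinuity of the total variation.
\end{proof}

\section{Main Theorems}

We work under the following assumptions.
\begin{description}
\item[\textmd{(A1)}] $\nu>0$, $M_\eta,M_\theta,M_u,M_v\ge0$, $[\eta_0,\theta_0]\in V\times V_0$, and $\eta_\ad,\theta_\ad\in\sH$.
\item[\textmd{(A2)}] $g\in C^1(\R)$ is Lipschitz and has a primitive $G\ge0$. Moreover, $\liminf_{s\to-\infty}g(s)=-\infty$ and $\limsup_{s\to\infty}g(s)=\infty$.
\item[\textmd{(A3)}] $\alpha\in C^2(\R)$ is convex, $\alpha'(0)=0$, both $\alpha$ and $\alpha\alpha'$ are Lipschitz, and $\alpha\ge\delta_*$ for some $\delta_*\in(0,1)$.
\item[\textmd{(A4)}] $\alpha_0=\alpha_0(t)$ is Lipschitz on $[0,T]$, and $\alpha_0\ge\delta_*$.
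\item[\textmd{(A5)}] $K$ contains an element of $L^2(0,T;L^4(\Omega))$. Equivalently, $\bar\kappa:=\proj_K(0)$ belongs to this space.
\end{description}
These are the hypotheses of \cite{AKSY}, with two additions: $\alpha_0$ is independent of $x$, and (A5) holds. The size of the data is measured by
\[
R:=1+|\eta_0|_V+|\theta_0|_{V_0}+|\eta_\ad|_\sH+|\theta_\ad|_\sH+|\bar\kappa|_{2,4}.
\]
In Sections 3--5, the letter $C$ denotes constants that depend only on $\Omega$, $T$, $\nu$, $g$, $G$, $\alpha$, $\alpha_0$, $\delta_*$ and the four weights.

\begin{mTh}\label{MT1}
Assume {\rm(A1)--(A5)}, $N\in\{2,3,4\}$ and $\varepsilon\in[0,1]$. Then every optimal control $[u,v]$ of {\rm(OP)}$_\varepsilon^K$ and its state $[\eta,\theta]$ satisfy
\begin{equation}\label{reg}
|M_vv|_{\infty,4}+|t\,\partial_t\theta|_{\infty,4}+|t\,\partial_t\theta|_{\sV_0}+\sup_{t\in(0,T]}t\,|\eta(t)|_5\le CR .
\end{equation}
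\end{mTh}

\begin{mTh}\label{MT2}
Assume {\rm(A1)--(A5)} and $N\in\{2,3,4\}$. Let $[\eta,\theta]$ be any optimal state of {\rm(OP)}$_0^K$. Then, for every $t\in(0,T]$, the function $\theta(t)$ is continuous on $\overline\Omega$ and the following hold.
\begin{description}
\item[\textmd{(II-A)}] The number and the total perimeter of the extremal grains satisfy
\[
\#\mathscr E(\theta(t))\le C\Bigl(\frac Rt\Bigr)^N,\qquad\sum_{E\in\mathscr E(\theta(t))}\Per(E)\le C\,\frac Rt .
\]
\item[\textmd{(II-B)}] Every $E\in\mathscr E(\theta(t))$ has positive volume. If $N\le3$, then $|E|\ge C^{-1}(t/R)^{4N/(4-N)}$.
\item[\textmd{(II-C)}] For every $\lambda\ge0$, the set $\{x\in\Omega\mid|\theta(t,x)|>\lambda\}$ has at most $C(R/t)^N$ connected components.
\end{description}
\end{mTh}

To show sharpness, it suffices to consider the following data, which satisfy (A4) and (A5):
\begin{equation}\label{special}
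\alpha_0\equiv1,\qquad\eta_0=\theta_0=0,\qquad M_u,M_v,M_\theta>0,\qquad\kappa^0=\kappa^1\equiv g(0)/M_u .
\end{equation}

\begin{mTh}\label{MT3}
Assume {\rm(A1)--(A3)}, \eqref{special} and $N\ge5$, and put $q:=2(N+2)/7\ge2$.
\begin{description}
\item[\textmd{(III-A)}] For every $\theta_\ad\in L^q(Q)$, the problem {\rm(OP)}$_0^K$ has an optimal control, and every optimal state satisfies $\theta\in C(\overline Q)$.
\item[\textmd{(III-B)}] There is a dense $G_\delta$-set $\mathscr G\subset L^q(Q)$ with the following property. For every $\theta_\ad\in\mathscr G$ and every optimal state, there is a dense $G_\delta$-set of times $t\in(0,T)$, containing all rational ones, at which every open ball in $\Omega$ contains a peak of $\theta(t)$.
\end{description}
\end{mTh}

\begin{rem}
At the times in (III-B), $\theta(t)$ has infinitely many extremal grains. It is also constant on no ball, in spite of the singular diffusion. The set $\mathscr G$ contains targets of arbitrarily small $\sH$-norm, and for $N=5$ it is residual in $\sH$ itself.
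\end{rem}

\begin{rem}
Facets that are not extremal are not counted, and we do not claim that the powers of $R$ and $t$ are optimal. The case of an $x$-dependent $\alpha_0$ is left open, since the cancellation in Key-Lemma \ref{KL3} below uses $\nabla\alpha_0=0$.
\end{rem}

\section{Proof of Main Theorem \ref{MT1}}

In this section, (A1)--(A5) hold and $N\in\{2,3,4\}$. Following \cite{AKSY}, we first treat the restricted situation
\begin{description}
\item[\textmd{(r.s.)}] $\varepsilon>0$, $\eta_0\in L^\infty(\Omega)$, and $\kappa^0,\kappa^1\in L^\infty(Q)$.
\end{description}
We need the following results from that paper.

\begin{prop}[{\cite[Proposition 1 and Main Theorems 1--3]{AKSY}}]\label{propAKSY}\
\begin{description}
\item[\textmd{(a)}] For $\varepsilon\ge0$ and $u,v\in\sH$, the system {\rm(S)}$_\varepsilon$ has a unique solution. The energy
\[
\mathcal F(t):=\int_\Omega\Bigl(\frac12|\nabla\eta|^2+G(\eta)+\alpha(\eta)f_\varepsilon(\nabla\theta)+\frac{\nu^2}2|\nabla\theta|^2\Bigr)dx
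\]
is absolutely continuous on $[0,T]$, and
\[
\mathcal F'+|\partial_t\eta|_2^2+\alpha_0|\partial_t\theta|_2^2=(M_uu,\partial_t\eta)_H+(M_vv,\partial_t\theta)_H .
\]
\item[\textmd{(b)}] Suppose that $\varepsilon_n\to\varepsilon$, the initial pairs converge weakly in $V\times V_0$, and $[M_uu_n,M_vv_n]\to[M_uu,M_vv]$ weakly in $[\sH]^2$. Then the solutions converge to the solution for the limiting data, in $[C([0,T];H)]^2$ and weakly in $[W^{1,2}(0,T;H)]^2$.
\item[\textmd{(c)}] {\rm(OP)}$_\varepsilon^K$ has an optimal control.
\item[\textmd{(d)}] Under {\rm(r.s.)}, let $[u,v]$ be optimal, with state $[\eta,\theta]$. Then $\eta\in L^\infty(Q)$. Put
\[
\omega:=\alpha'(\eta)\nabla f_\varepsilon(\nabla\theta),\qquad A:=\nu^2I+\alpha(\eta)\nabla^2f_\varepsilon(\nabla\theta).
\]
There is $[p,z]\in\mathscr W\times\mathscr W_0$ with $p(T)=z(T)=0$ such that
\begin{gather}
M_uu=M_u\proj_K(-p),\qquad M_vv=-M_vz,\label{opt}\\
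-\partial_tp-\Delta p+\bigl(\alpha''(\eta)f_\varepsilon(\nabla\theta)+g'(\eta)\bigr)p+\omega\cdot\nabla z=M_\eta(\eta-\eta_\ad),\label{adjp}\\
-\partial_t(\alpha_0z)-\Div(A\nabla z+p\,\omega)=M_\theta(\theta-\theta_\ad).\label{adjz}
\end{gather}
Equation \eqref{adjp} holds in $\sV^*$, with the Neumann Laplacian, and \eqref{adjz} holds in $\sV_0^*$.
\end{description}
\end{prop}

For $\varepsilon\le1$, item (a) bounds every state by $C(R+|M_uu|_\sH+|M_vv|_\sH)$ in the norms appearing in \eqref{energy} below. In particular, $\cJ_\varepsilon(\bar\kappa,0)\le CR^2$. Hence every optimal control satisfies $|M_uu|_\sH+|M_vv|_\sH\le CR$, and its state satisfies
\begin{equation}\label{energy}
|\partial_t\eta|_\sH+|\partial_t\theta|_\sH+\sup_{t\in[0,T]}\bigl(|\eta(t)|_V+|\theta(t)|_{V_0}\bigr)\le CR .
\end{equation}

In the next two statements we assume (r.s.) and $\varepsilon\le1$, and we use the notation of Proposition \ref{propAKSY}(d). Note that $|\omega|\le|\alpha'|_{L^\infty(\R)}$ and $A\ge\nu^2I$. The matrix $A$ is bounded, but not uniformly in $\varepsilon$. With
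\[
F:=M_\theta(\theta-\theta_\ad)+\alpha_0'z,
\]
equation \eqref{adjz} reads
\begin{equation}\label{adjz2}
-\alpha_0\partial_tz=\Div(A\nabla z+p\,\omega)+F .
\end{equation}

\begin{lem}\label{lem1}
We have
\[
|p|_{2,4}+|z|_{\sV_0}+|z|_{\infty,4}+|t\,\partial_t\eta|_{2,4}+\sup_{t\in(0,T]}t\,|\eta(t)|_5\le CR .
\]
\end{lem}
\begin{proof}
Test \eqref{adjp} with $p$ and \eqref{adjz} with $z$. Since $\alpha''f_\varepsilon\ge0$,
\begin{multline*}
-\frac12\frac d{dt}\bigl(|p|_2^2+\alpha_0|z|_2^2\bigr)+|\nabla p|_2^2+\frac{\nu^2}2|\nabla z|_2^2\\
\le C\bigl(|p|_2^2+|z|_2^2+|\eta-\eta_\ad|_2^2+|\theta-\theta_\ad|_2^2\bigr).
\end{multline*}
Gronwall's lemma and \eqref{energy} give $|p|_\sV+|z|_{\sV_0}\le CR$. Thus $|p|_{2,4}+|F|_\sH\le CR$. Divide \eqref{adjz2} by $\alpha_0(t)$ and reverse time. Key-Lemma \ref{KL1} then gives $|z|_{\infty,4}\le CR$.

Next, for a.e. $t$,
\[
-\nu^2\Delta\theta=\Div\bigl(\alpha(\eta)\nabla f_\varepsilon(\nabla\theta)\bigr)+M_vv-\alpha_0\partial_t\theta .
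\]
Here $|\nabla f_\varepsilon|\le1$ and $|\alpha(\eta)|_4\le C(1+|\eta|_V)$. Also $H\subset W^{-1,4}(\Omega)$, because $N\le4$. Proposition \ref{propLin}(a) and \eqref{energy} therefore give $|\nabla\theta|_{2,4}\le CR$.

By \eqref{opt}, $|M_uu|\le M_u(|p|+|\bar\kappa|)$ pointwise. Hence the function
\[
F_1:=M_uu-g(\eta)-\alpha'(\eta)f_\varepsilon(\nabla\theta)
\]
satisfies $|F_1|_{2,4}\le CR$. Finally, $\zeta:=t\eta$ solves $\partial_t\zeta-\Delta\zeta=tF_1+\eta$ with zero initial and Neumann data. Proposition \ref{propLin}(b) gives the last two bounds.
\end{proof}

We now come to the cancellation described in the Introduction.

\begin{keyLem}\label{KL3}
Put $c(t):=M_v/(2\alpha_0(t))$, $Y:=\partial_t\theta+cz$ and $Z:=tY$. Then $Z\in\mathscr W_0$, $Z(0)=0$, and
\begin{equation}\label{Zeq}
\alpha_0\partial_tZ-\Div(A\nabla Z)=(\alpha_0-t\alpha_0')Y+tcF+\Div\bigl(t(\partial_t\eta+cp)\,\omega\bigr)\quad\text{in }\sV_0^* .
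\end{equation}
\end{keyLem}
\begin{proof}
Let $\mathbf q:=\alpha(\eta)\nabla f_\varepsilon(\nabla\theta)+\nu^2\nabla\theta$. By \eqref{S2} and \eqref{opt},
\begin{equation}\label{state}
\alpha_0\partial_t\theta=\Div\mathbf q-M_vz .
\end{equation}

We first show that $t\,\partial_t\theta\in\sV_0$. No uniformity is needed in this step. Write $D_\tau\varphi:=(\varphi(\cdot+\tau)-\varphi)/\tau$ for $\tau>0$. On $(0,T-\tau)$,
\[
\alpha_0(\cdot+\tau)\,\partial_tD_\tau\theta-\Div D_\tau\mathbf q=-M_vD_\tau z-(D_\tau\alpha_0)\,\partial_t\theta .
\]
Since $\nabla f_\varepsilon$ is monotone and bounded by $1$,
\[
D_\tau\mathbf q\cdot\nabla D_\tau\theta\ge\nu^2|\nabla D_\tau\theta|^2-|\alpha'|_{L^\infty(\R)}|D_\tau\eta|\,|\nabla D_\tau\theta| .
\]
Test with $t^2D_\tau\theta$ and integrate the first term by parts in time. The boundary term at $T-\tau$ is nonnegative, and the one at $0$ vanishes. We obtain
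\[
\int_0^{T-\tau}t^2|\nabla D_\tau\theta|_2^2\,dt\le C\bigl(|\partial_t\theta|_\sH^2+|\partial_t\eta|_\sH^2+|\partial_tz|_{\sV_0^*}^2\bigr)<\infty .
\]
Letting $\tau\downarrow0$ gives $t\,\partial_t\theta\in\sV_0$, and hence $Z\in\sV_0$.

The map $[s,\xi]\mapsto\alpha(s)\nabla f_\varepsilon(\xi)$ is $C^1$, and its derivatives are bounded when $s$ is bounded. As $\eta\in L^\infty(Q)$, the chain rule gives $\partial_t\mathbf q=A\nabla\partial_t\theta+\partial_t\eta\,\omega$ for $t>0$. We may thus differentiate \eqref{state} in $L^2(\tau,T;V_0^*)$, for every $\tau>0$. Using $\alpha_0c=M_v/2$ and then \eqref{adjz2}, we find
\begin{align*}
\partial_t(\alpha_0Y)&=\Div(A\nabla\partial_t\theta+\partial_t\eta\,\omega)-M_v\partial_tz+\frac{M_v}2\partial_tz\\
&=\Div(A\nabla\partial_t\theta+\partial_t\eta\,\omega)+c\bigl(\Div(A\nabla z+p\,\omega)+F\bigr)\\
&=\Div\bigl(A\nabla Y+(\partial_t\eta+cp)\,\omega\bigr)+cF .
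\end{align*}
The last step uses that $c$ is independent of $x$.

Multiplication by $t$ gives \eqref{Zeq} on every interval $(\tau,T)$. All terms of \eqref{Zeq} other than the first belong to $\sV_0^*$. Hence $Z\in\mathscr W_0\subset C([0,T];H)$. Finally, $Z/t=Y\in\sH$ forces $Z(0)=0$.
\end{proof}

\paragraph{Proof of Main Theorem \ref{MT1} under (r.s.).}
By \eqref{energy} and Lemma \ref{lem1},
\[
\bigl|(\alpha_0-t\alpha_0')Y+tcF\bigr|_\sH+\bigl|t(\partial_t\eta+cp)\,\omega\bigr|_{2,4}\le CR .
\]
Divide \eqref{Zeq} by $\alpha_0(t)$ and apply Key-Lemma \ref{KL1}. This gives $|Z|_{\infty,4}+|Z|_{\sV_0}\le CR$. Since $t\,\partial_t\theta=Z-tcz$ and $M_vv=-M_vz$, the estimate \eqref{reg} follows from Lemma \ref{lem1}. \qed

\paragraph{Proof of Main Theorem \ref{MT1} in general.}
Fix an optimal control $[u^*,v^*]$ with state $[\eta^*,\theta^*]$. Consider the data
\[
\varepsilon_n:=\varepsilon\vee\tfrac1n,\qquad[T_n\eta_0,\theta_0],\qquad K_n:=\{u\in\sH\mid T_n\kappa^0\le u\le T_n\kappa^1\},
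\]
and, for the states determined by these data, the cost
\[
\widetilde\cJ_n(u,v):=\cJ_{\varepsilon_n}(u,v)+\tfrac12|\eta-\eta^*|_\sH^2+\tfrac12|\theta-\theta^*|_\sH^2 .
\]
Up to an additive constant, this is a cost of the original form. Its tracking weights are $M_\eta+1$ and $M_\theta+1$, and its targets are
\[
\frac{M_\eta\eta_\ad+\eta^*}{M_\eta+1}\qquad\text{and}\qquad\frac{M_\theta\theta_\ad+\theta^*}{M_\theta+1}.
\]
The new problem satisfies (r.s.). Its data have size at most $CR$, by \eqref{energy} and the identity $\proj_{K_n}(0)=T_n\bar\kappa$. So it has an optimal control $[u_n,v_n]$, and this control and its state satisfy \eqref{reg} uniformly in $n$.

We have $T_nu^*\in K_n$, $T_nu^*\to u^*$ in $\sH$, and $T_n\eta_0\to\eta_0$ in $V$. Proposition \ref{propAKSY}(b) therefore gives
\begin{equation}\label{limsup}
\widetilde\cJ_n(u_n,v_n)\le\widetilde\cJ_n(T_nu^*,v^*)\to\cJ_\varepsilon(u^*,v^*).
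\end{equation}
If $M_u>0$, a subsequence of $u_n$ converges weakly to some $\tilde u\in\sH$. For $n\ge m$ we have $\kappa^0\wedge m\le u_n\le\kappa^1\vee(-m)$. Letting $n\to\infty$ and then $m\to\infty$ shows that $\tilde u\in K$. If $M_u=0$, put $\tilde u:=u^*$. In the same way, let $\tilde v$ be a weak limit of a further subsequence of $v_n$ if $M_v>0$, and put $\tilde v:=v^*$ otherwise.

Let $[\tilde\eta,\tilde\theta]$ be the state of $[\tilde u,\tilde v]$ for the original data. Proposition \ref{propAKSY}(b), weak lower semicontinuity and \eqref{limsup} give
\[
\cJ_\varepsilon(\tilde u,\tilde v)+\tfrac12|\tilde\eta-\eta^*|_\sH^2+\tfrac12|\tilde\theta-\theta^*|_\sH^2\le\cJ_\varepsilon(u^*,v^*).
\]
Hence $[\tilde u,\tilde v]$ is optimal and $[\tilde\eta,\tilde\theta]=[\eta^*,\theta^*]$. By weak lower semicontinuity of the norms, \eqref{reg} holds for $\tilde v$, $\eta^*$ and $\theta^*$.

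It remains to prove that $M_v\tilde v=M_vv^*$. This needs an argument, because for $\varepsilon=0$ the state does not determine $v$. Equation \eqref{S1} gives $M_u\tilde u=M_uu^*$, so the equality of the two costs gives $M_v|\tilde v|_\sH^2=M_v|v^*|_\sH^2$. The inequality \eqref{VI} is affine in $v$, so $[u^*,(\tilde v+v^*)/2]$ also has the state $[\eta^*,\theta^*]$. The cost of this control is
\[
\cJ_\varepsilon(u^*,v^*)-\tfrac18M_v|\tilde v-v^*|_\sH^2 .
\]
By optimality, the last term vanishes. \qed

\section{Proof of Main Theorem \ref{MT2}}

Fix $t\in(0,T]$. We first derive an elliptic inequality at this particular time. By Main Theorem \ref{MT1}, there are times $t_j\to t$ at which \eqref{VI} holds and
\[
w_j:=M_vv(t_j)-\alpha_0(t_j)\partial_t\theta(t_j)\quad\text{satisfies}\quad|w_j|_4\le CR/t_j .
\]
Along a subsequence, $w_j\to w$ weakly in $L^4(\Omega)$. Put $\vartheta:=\theta(t)$ and $a:=\alpha(\eta(t))$. By \eqref{reg} and (A3),
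\begin{equation}\label{wbound}
|w|_4+|a|_5\le CR/t .
\end{equation}
We have $\theta(t_j)\to\vartheta$ in $H$ and weakly in $V_0$, and $\alpha(\eta(t_j))\to a$ in $H$. So replacing $\alpha(\eta(t_j))$ by $a$ in \eqref{VI} causes an error that tends to zero. Weak lower semicontinuity then shows that $\vartheta$, $a$ and $w$ satisfy \eqref{EVI}.

Taking $\psi=\vartheta\pm\varphi$ in \eqref{EVI}, we obtain
\[
\Bigl|\nu^2\int_\Omega\nabla\vartheta\cdot\nabla\varphi\,dx-\int_\Omega w\varphi\,dx\Bigr|\le\int_\Omega a|\nabla\varphi|\,dx\le|a|_5|\nabla\varphi|_{5/4},\qquad\varphi\in V_0 .
\]
Since $L^4(\Omega)\subset W^{-1,5}(\Omega)$, Proposition \ref{propLin}(a) gives $\vartheta\in W_0^{1,5}(\Omega)$. As $N\le4$, the function $\vartheta$ is continuous on $\overline\Omega$ and vanishes on $\Gamma$. Also $w\in L^N(\Omega)$, so Key-Lemma \ref{KL2} applies.

The extremal grains are disjoint. Summing \eqref{quantum} over them gives
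\[
(c_N\delta_*)^N\,\#\mathscr E(\vartheta)\le|w|_N^N,\qquad\delta_*\sum_{E\in\mathscr E(\vartheta)}\Per(E)\le|w|_1 .
\]
Together with \eqref{wbound}, this proves (II-A).

The first inequality in \eqref{quantum} excludes $|E|=0$. For $N\le3$, it also gives $c_N\delta_*\le|w|_4|E|^{1/N-1/4}$ by H\"older's inequality. This proves (II-B).

Finally, let $U$ be a component of $\{|\vartheta|>\lambda\}$ with $\lambda\ge0$. Then $\vartheta$ has one sign in $U$, and $|\vartheta|=\lambda$ on $\partial U$. By (Fact 1), $U$ contains an extremal grain. Hence (II-C) follows from (II-A). \qed

\section{Proof of Main Theorem \ref{MT3}}

The results of \cite{AKSY} are stated for $N\le4$, and we do not use them in this section. Assume (A1)--(A3), \eqref{special} and $\varepsilon=0$.

Since $\alpha'(0)=0$ and $M_uu=g(0)$, the function $\eta\equiv0$ solves \eqref{S1} for every $\theta$. It is the only solution, as one sees by testing with $\eta$ and using $\alpha'(s)s\ge0$ and Gronwall's lemma. Put
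\[
a:=\alpha(0),\quad\beta:=M_vM_\theta,\quad h:=M_vv,\quad\cL:=\partial_t-\nu^2\Delta,\quad\cL^*:=-\partial_t-\nu^2\Delta .
\]
Then \eqref{VI} is the gradient flow in $H$, with forcing $h$, of the convex functional
\[
\Phi(\vartheta):=\int_\Omega\Bigl(a|\nabla\vartheta|+\frac{\nu^2}2|\nabla\vartheta|^2\Bigr)dx,\qquad\vartheta\in V_0 .
\]
By \cite[Theorem 3.6]{Brezis}, for each $h\in\sH$ it has a unique solution $\theta=\cS h$ with $\theta(0)=0$. This solution is bounded by $C|h|_\sH$ in $W^{1,2}(0,T;H)\cap L^\infty(0,T;V_0)$.

By \eqref{VI}, we have $\langle h-\cL\theta,\varphi\rangle\le a|\nabla\varphi|_{L^1(Q)}$ for all $\varphi\in\sV_0$, with equality for $\varphi=\theta$. The Hahn--Banach theorem therefore provides $\sigma\in[L^\infty(Q)]^N$ such that
\begin{equation}\label{sigma}
\cL\theta=h+a\Div\sigma,\qquad|\sigma|\le1,\qquad\sigma\cdot\nabla\theta=|\nabla\theta| .
\end{equation}
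The problem (OP)$_0^K$ is now equivalent to minimizing
\[
J(h):=\tfrac12|h|_\sH^2+\tfrac\beta2|\cS h-\theta_\ad|_\sH^2,\qquad h\in\sH .
\]
If $h_n\to h$ weakly in $\sH$, then $\{\cS h_n\}$ is precompact in $\sH$, and monotonicity gives
\[
\tfrac12|(\cS h_n-\cS h)(t)|_2^2\le\int_0^t(h_n-h,\cS h_n-\cS h)_H\,ds\to0 .
\]
So $\cS$ maps weakly convergent sequences to strongly convergent ones, and $J$ has a minimizer.

Let $h$ be a minimizer, $\theta:=\cS h$, $k\in\sH$ and $\gamma:=\cS(h+k)-\theta$. The inequality $J(h+k)\ge J(h)$ reads
\begin{equation}\label{compare}
0\le(h,k)_\sH+\tfrac12|k|_\sH^2+\beta(\theta-\theta_\ad,\gamma)_\sH+\tfrac\beta2|\gamma|_\sH^2 .
\end{equation}
We shall use \eqref{compare} in place of an adjoint equation, together with the following standard stability estimates.

\begin{lem}\label{lem2}
Let $h,k\in\sH$ and $\gamma:=\cS(h+k)-\cS h$. For $1<m<\infty$,
\begin{equation}\label{stab}
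|\gamma|_{\infty,m}\le|k|_{1,m},\qquad|\gamma|_{L^{m(N+2)/N}(Q)}\le C_m|k|_{1,m}.
\end{equation}
If $k\in L^\infty(Q)$, the first inequality also holds for $m=1$ and $m=\infty$.
\end{lem}
\begin{proof}
Define $b_j$ by $b_j(0)=0$ and $b_j'(s)=j\wedge\bigl((m-1)|s|^{m-2}\bigr)$, and put $\hat b_j(s):=\int_0^sb_j$. For $s\ne0$ we have $b_j'\le(m-1)|b_j|^{(m-2)/(m-1)}$. Integrating gives $|b_j|^{m'}\le m\hat b_j$.

Subtract the two equations \eqref{sigma} and test with $b_j(\gamma)$. The terms containing $\sigma$ have a favorable sign, by monotonicity. Hence
\[
\frac d{dt}\int_\Omega\hat b_j(\gamma)\,dx+\nu^2\int_\Omega b_j'(\gamma)|\nabla\gamma|^2dx\le|k|_m\Bigl(m\int_\Omega\hat b_j(\gamma)\,dx\Bigr)^{1/m'} .
\]
Integrating this inequality and letting $j\to\infty$ gives the first bound in \eqref{stab}. It also shows that $|\gamma|^{m/2}$ is bounded by $C_m|k|_{1,m}^{m/2}$ in $L^\infty(0,T;H)\cap\sV_0$. This space embeds in $L^{2(N+2)/N}(Q)$, which gives the second bound. The last assertion follows by letting $m\downarrow1$ and $m\uparrow\infty$.
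\end{proof}

From now until the end of the proof, $N\ge5$ and $q=2(N+2)/7$.

\begin{lem}\label{lem3}
Let $\theta_\ad\in L^q(Q)$, let $h$ minimize $J$, and let $\theta:=\cS h$. Then
\begin{gather}
|h|_{\infty,2N/3}\le C|\theta_\ad|_{L^q(Q)},\label{hbound}\\
|\theta(t,x)-\theta(t',x')|\le C\bigl(1+|\theta_\ad|_{L^q(Q)}\bigr)\bigl(|x-x'|+|t-t'|^{1/2}\bigr)^{1/2}\quad\text{on }\overline Q,\label{holder}
\end{gather}
where $C$ is independent of $\theta_\ad$ and $h$.
\end{lem}
\begin{proof}
Suppose that $\theta-\theta_\ad\in L^s(Q)$ for some $s\in[2,q]$. Put $m:=Ns'/(N+2)$. Since $2\le s<(N+2)/2$, we have $1<m<2$ and
\[
m'=\frac{Ns}{N+2-2s}\ge\frac{N}{N-2}\,s .
\]
For $k\in L^\infty(Q)$, use \eqref{compare} with $\pm\tau k$ in place of $k$, divide by $\tau$, and let $\tau\downarrow0$. By Lemma \ref{lem2}, the quadratic terms disappear, and
\[
|(h,k)_\sH|\le C|\theta-\theta_\ad|_{L^s(Q)}|k|_{1,m}.
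\]
Thus $|h|_{\infty,m'}\le C|\theta-\theta_\ad|_{L^s(Q)}$. Since $\cS0=0$, Lemma \ref{lem2} also gives $|\theta|_{\infty,m'}\le T|h|_{\infty,m'}$. We may therefore repeat the argument with $q\wedge m'$ in place of $s$.

Start from $s=2$, where $J(h)\le J(0)$ gives $|\theta-\theta_\ad|_\sH\le|\theta_\ad|_\sH$. After finitely many steps we reach $s=q$, for which $m'=2N/3$. This proves \eqref{hbound}.

Let $\Lambda:=1+|h|_{\infty,2N/3}$. By \eqref{sigma} and Duhamel's formula,
\[
\theta(t)=\int_0^tP_s(t-s)\,ds,\qquad P_s(\tau):=\mathcal U(\tau)\bigl(h(s)+a\Div\sigma(s)\bigr).
\]
Proposition \ref{propLin}(c) and the semigroup property give
\[
|P_s(\tau)|_\infty+\tau^{1/2}|\nabla P_s(\tau)|_\infty+\tau|\partial_\tau P_s(\tau)|_\infty\le C\Lambda\tau^{-3/4}.
\]
As $P_s(\tau)$ vanishes on $\Gamma$, the gradient bound is also a Lipschitz bound on $\overline\Omega$.

Let $t'\le t$ and $\rho:=|x-x'|+|t-t'|^{1/2}$. In the integrals for $\theta(t,x)$ and $\theta(t',x')$, the range $s\ge t-2\rho^2$ contributes at most $C\Lambda\rho^{1/2}$. For $s<t-2\rho^2$, the two integrands differ by at most
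\[
C\Lambda\bigl(\rho\,(t-s)^{-5/4}+\rho^2(t-s)^{-7/4}\bigr),
\]
whose integral over that range is also at most $C\Lambda\rho^{1/2}$. This proves \eqref{holder}.
\end{proof}

We have now proved (III-A). The next statement shows that a concentrated perturbation of the target imprints a prescribed profile on every optimal state.

\begin{keyLem}\label{KL4}
Let $\theta^\circ\in L^\infty(Q)$, $(t_0,x_0)\in Q$ and $\Theta\in C_{\rm c}^\infty(\R^{1+N})$. For small $r>0$, put
\[
\iota_r(s,y):=(t_0+r^2s,x_0+ry),\qquad\phi:=\beta^{-1}\cL^*\cL\Theta,\qquad\phi_r:=r^{-7/2}\phi\circ\iota_r^{-1}.
\]
Then $|\phi_r|_{L^q(Q)}=|\phi|_{L^q(\R^{1+N})}$. Let $h_r$ be any minimizer for the target $\theta^\circ+\phi_r$, and let $\theta_r:=\cS h_r$. Then, as $r\downarrow0$,
\[
\hat\theta_r:=r^{-1/2}\bigl(\theta_r\circ\iota_r-\theta_r(t_0,x_0)\bigr)\to\Theta-\Theta(0,0)\quad\text{locally uniformly in }\R^{1+N}.
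\]
\end{keyLem}
\begin{proof}
The equality of norms holds because $(N+2)/q=7/2$. So the bounds of Lemma \ref{lem3} are uniform in $r$. In particular, $\theta_r$ is bounded in $L^\infty(Q)$, since $\theta_r(0)=0$.

Put $\hat h_r:=r^{3/2}h_r\circ\iota_r$, extended by zero outside $\iota_r^{-1}(Q)$. The sets $\iota_r^{-1}(Q)$ exhaust $\R^{1+N}$, and \eqref{hbound} and \eqref{holder} are invariant under our rescalings. Hence every sequence $r\downarrow0$ has a subsequence along which
\[
\hat h_r\to\bar h\ \text{ weakly-$*$ in }L^\infty(\R;L^{2N/3}(\R^N)),\qquad\hat\theta_r\to\bar\theta\ \text{ locally uniformly},
\]
with $|\bar\theta(s,y)|\le C(|y|+|s|^{1/2})^{1/2}$. By \eqref{sigma}, we have $\cL\hat\theta_r=\hat h_r+r^{1/2}a\Div\hat\sigma_r$ with $|\hat\sigma_r|\le1$. Therefore
\begin{equation}\label{limstate}
\cL\bar\theta=\bar h\quad\text{in }\mathscr D'(\R^{1+N}).
\end{equation}

To identify $\bar h$, take $\Psi\in C_{\rm c}^\infty(\R^{1+N})$ and set
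\[
k_r:=r^{-3/2}(\cL\Psi)\circ\iota_r^{-1},\qquad\gamma_r:=\cS(h_r+k_r)-\theta_r,\qquad\hat\gamma_r:=r^{-1/2}\gamma_r\circ\iota_r .
\]
Lemma \ref{lem2}, with $m=\infty$ and $m=1$, gives
\begin{equation}\label{gam}
|\gamma_r|_{L^\infty(Q)}\le C_\Psi r^{1/2},\qquad|\gamma_r|_{L^1(Q)}\le C_\Psi r^{N+1/2}.
\end{equation}
Thus $\hat\gamma_r$ is uniformly bounded. By uniqueness, it vanishes at all times preceding the support of $\Psi$. By \eqref{sigma}, $\cL\hat\gamma_r-\cL\Psi$ is the divergence of a field bounded by $2ar^{1/2}$. Bounded solutions of the Cauchy problem for the heat equation are unique, so $\hat\gamma_r$, extended by zero, converges to $\Psi$ weakly-$*$ in $L^\infty(\R^{1+N})$.

Now use \eqref{compare} with $k=k_r$, and divide by $r^{N-1}$. With integrals taken over $\R^{1+N}$, we get
\[
0\le\int\hat h_r\,\cL\Psi+\frac12\int|\cL\Psi|^2-\beta\int\phi\,\hat\gamma_r+\beta r^{1-N}\bigl(\theta_r-\theta^\circ+\tfrac12\gamma_r,\gamma_r\bigr)_\sH .
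\]
The last term is $O(r^{3/2})$, by \eqref{gam}. Since $\beta\int\phi\Psi=\int\cL\Theta\,\cL\Psi$, the limit inequality is
\[
0\le\int(\bar h-\cL\Theta)\,\cL\Psi+\frac12\int|\cL\Psi|^2 .
\]
Replace $\Psi$ by $\pm\tau\Psi$, divide by $\tau$, and let $\tau\downarrow0$. This gives $\cL^*(\bar h-\cL\Theta)=0$ in $\R^{1+N}$.

The function $\bar h-\cL\Theta$ belongs to $L^\infty(\R;L^{2N/3}(\R^N))$. The interior estimate on parabolic cylinders of radius $\rho$ bounds it at every point by $C\rho^{-3/2}$, for all $\rho>0$. Hence $\bar h=\cL\Theta$.

By \eqref{limstate}, $\bar\theta-\Theta$ is then an entire solution of the heat equation. It is $O(\rho^{1/2})$ on parabolic cylinders of large radius $\rho$ about the origin, so the interior derivative estimates show that it is constant. As $\bar\theta(0,0)=0$, we conclude that $\bar\theta=\Theta-\Theta(0,0)$. This limit does not depend on the subsequence.
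\end{proof}

\paragraph{Proof of Main Theorem \ref{MT3} (III-B).}
For an open ball $B\subset\Omega$, define
\[
\mathscr P(B):=\Bigl\{\vartheta\in C(\overline\Omega)\Bigm|\max_{\overline{B'}}\vartheta>\max_{\partial B'}\vartheta\text{ for some open ball }B'\subset B\Bigr\}.
\]
This set is open in $C(\overline\Omega)$. By (Fact 1), each of its elements has a peak in $B$. For $t_0\in(0,T)$, let $\mathscr O(t_0,B)$ be the set of targets in $L^q(Q)$ for which \emph{every} optimal state satisfies $\theta(t_0)\in\mathscr P(B)$.

We claim that $\mathscr O(t_0,B)$ is open. Let targets outside it converge to $\theta_\ad$ in $L^q(Q)$, and choose corresponding minimizers $h_n$ with $(\cS h_n)(t_0)\notin\mathscr P(B)$. By Lemma \ref{lem3} and the continuity property of $\cS$, a subsequence satisfies $h_n\to h$ weakly in $\sH$ and $\cS h_n\to\cS h$ uniformly on $\overline Q$. Passing to the limit in the minimality of $h_n$ shows that $h$ is a minimizer for $\theta_\ad$. Since $\mathscr P(B)$ is open, $(\cS h)(t_0)\notin\mathscr P(B)$. So $\theta_\ad\notin\mathscr O(t_0,B)$, which proves the claim.

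Next, we show that $\mathscr O(t_0,B)$ is dense. Let $\theta^\circ\in L^\infty(Q)$ and $\delta>0$, and let $x_0$ be the center of $B$. Choose a smooth $\Theta$ with compact support in $\{|s|<1,\ |y|<1\}$ and with $\Theta(0,0)>0$. After multiplying $\Theta$ by a small positive constant, we have $|\phi|_{L^q(\R^{1+N})}<\delta$ in Key-Lemma \ref{KL4}. That statement applies to every choice of minimizers. Hence, for all sufficiently small $r$, every optimal state $\theta_r$ for the target $\theta^\circ+\phi_r$ satisfies
\[
\theta_r(t_0,x_0)-\max_{|x-x_0|=r}\theta_r(t_0,x)\ge\tfrac12r^{1/2}\Theta(0,0)>0 .
\]
Thus $\theta^\circ+\phi_r\in\mathscr O(t_0,B)$, and $|\phi_r|_{L^q(Q)}<\delta$. Since $L^\infty(Q)$ is dense in $L^q(Q)$, so is $\mathscr O(t_0,B)$.

Let $\mathscr G$ be the intersection of the sets $\mathscr O(t_0,B)$ over all rational $t_0\in(0,T)$ and all balls $B\subset\Omega$ with rational center and radius. By Baire's theorem, $\mathscr G$ is a dense $G_\delta$-set. Take $\theta_\ad\in\mathscr G$ and an optimal state $\theta$. For each such ball $B$, the set $\{t\in(0,T)\mid\theta(t)\in\mathscr P(B)\}$ is open and contains all rational times. The intersection of these countably many sets is the required set of times. \qed

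\begin{rem}\label{remNonopt}
Optimality cannot be dropped from Main Theorem \ref{MT2}. Take the data \eqref{special} in any dimension $N\ge2$. Let $\tilde\theta$ be the unforced gradient flow of $\Phi$ starting from $\vartheta\in V_0$. With $\ell:=2N/(N+2)\in[1,2)$, Sobolev's inequality gives
\[
|\tilde\theta|_2^\ell\le C|\nabla\tilde\theta|_\ell^\ell\le C\bigl(|\nabla\tilde\theta|_1+|\nabla\tilde\theta|_2^2\bigr)\le-C\frac d{dt}|\tilde\theta|_2^2 .
\]
So $\tilde\theta$ vanishes before any given time $t_0\in(0,T)$, provided that $|\vartheta|_2$ is small. Then $\theta(t):=\tilde\theta(|t-t_0|)$ equals $\cS h$ for $h:=2\chi_{(0,t_0)}\partial_t\theta$, and
\[
\theta(t_0)=\vartheta,\qquad|h|_\sH^2=4\Phi(\vartheta).
\]
Choose for $\vartheta$ a small multiple of a function in $C_{\rm c}^\infty(\Omega)$ with infinitely many strict local maxima. This gives arbitrarily small controls whose states have infinitely many extremal grains at time $t_0$. By Main Theorem \ref{MT2}, when $N\le4$ these controls are optimal for no target in $[\sH]^2$.
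\end{rem}

\end{document}
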